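# Complexity Theory for Structured Secant Approximation in the Frobenius Norm, with an Application to Nonlinear Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured secant method computes part of the Hessian and approximates the remainder $S$ from pairs $(s,Ss)$, often within a prescribed linear space $\mathcal A$. We determine how many pairs are needed when the steps may be chosen freely, the error is measured in the Frobenius norm, and $S$ need not belong to $\mathcal A$. For every $\mathcal A$ we define an index $\nu(\varepsilon)$ in terms of principal angles. The number of pairs needed to find the projection of $S$ on $\mathcal A$ with squared error at most $\varepsilon\|S\|_F^2$, with probability $2/3$, lies between $\nu(K\varepsilon)/6$ and $2\nu(\varepsilon/K)$, where $K$ is an absolute constant. The lower bound covers all adaptive randomized methods. The upper bound is attained by a linear update whose steps are drawn in advance.

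With an additional term containing one logarithm, which cannot be removed in general, we come within a factor $1+\varepsilon$ of the best approximation from $\mathcal A$. For $\varepsilon\le1$ this takes $O(\sqrt{q/\varepsilon})$ pairs for every space of dimension $q$, which is sharp in the worst case for small $\varepsilon$ and answers a question of Amsel et al. If the structure is accurate enough at the solution, the procedure supplies the initial matrix assumed in the local theory of the structured BFGS method. For nonlinear least squares, the lower bound persists when the whole Jacobian is evaluated.

**Key words.** secant, quasi-Newton, structured Hessian, least squares, matrix-vector complexity.

## 1. Introduction.

A secant method for the problem

$$\text{minimize } f(x),\qquad f:\mathbb R^n\to\mathbb R, \tag{1}$$

moves from $x$ to $x_+=x+s$, where $Bs=-\nabla f(x)$ and $B$ is built from first derivatives. Suppose that

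$$\nabla^2f(x)=C(x)+S(x), \tag{2}$$

where the symmetric matrix $C(x)$ can be computed. A structured method takes $B=C(x)+A$ and corrects $A$ using a step $s$ and a vector $y^\#\approx Ss$. We call $(s,y^\#)$ a *secant pair*. Each pair costs one evaluation of first derivatives.

One often has a model for $S$ as well. It may be nearly sparse, nearly Toeplitz, or nearly a combination of known matrices. Then $A$ is kept in a linear space $\mathcal A$ of symmetric matrices, which we call the *structure*. Dennis and Schnabel [Ref. 1] derived least-change updates for such spaces, and Dennis and Walker [Ref. 2] gave their convergence theory. Dennis, Martínez and Tapia [Ref. 3] showed how the scale of an update should reflect (2), and proved local q-superlinear convergence of the structured BFGS method.

These analyses assume a good initial matrix and show that its Frobenius error cannot grow much. They leave open how many evaluations are needed to make that error small, and how many a given structure saves.

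When $S$ belongs to $\mathcal A$ exactly, this question has been studied for sparsity patterns by Curtis, Powell and Reid, Powell and Toint, and Coleman and Moré [Refs. 4–6], and for other families by Halikias and Townsend [Ref. 7]. For general $S$, Amsel et al. [Ref. 8] showed that $O(d/\varepsilon)$ products give a $(1+\varepsilon)$-optimal approximation with a pattern having $d$ entries per row, and that some patterns need this many. Musco and Ramesh [Ref. 9] characterized the count for each pattern by its degeneracy, at fixed accuracy and up to logarithmic factors.

The closest work on general spaces is that of Amsel et al. [Ref. 10]. For a space of dimension $q$ they use $\tilde O(\sqrt{q\log(1/\gamma)}/\varepsilon^2)$ adaptive products. Their error is $3+\varepsilon$ times the best possible, plus $\gamma\|S\|_F$. (A note added to their paper improves the factor in the underlying result on finite families to $1+\varepsilon$.) They record a bound of $O(q/\varepsilon)$ products without the additive error, and ask whether that error can be avoided in their own result. They also ask whether a general theory characterizes the count for a given family. We answer the first question, and give such a theory for linear spaces.

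Let $M_1,\dots,M_q$ be a Frobenius-orthonormal basis of $\mathcal A$, and let $\Pi$ be the orthogonal projector onto $\mathcal A$. A *method with $k$ pairs* chooses $s_1,\dots,s_k$, observes $Ss_j$ after each choice, and returns $A_+\in\mathcal A$. Its rules may be any measurable functions of earlier observations and a random seed. We consider the requirements

$$\|A_+-\Pi S\|_F^2\le\varepsilon\|S\|_F^2, \tag{3}$$

$$\|A_+-\Pi S\|_F^2\le\varepsilon\|S-\Pi S\|_F^2. \tag{4}$$

Let $N(\varepsilon)$ and $N^*(\varepsilon)$ be the least $k\ge1$ for which some method meets (3) or (4), respectively, with probability at least $2/3$ for every symmetric $S$. A method for (3), applied to $S-A$, is an update that reduces the removable error in $A$. Requirement (4) says that $\|A_+-S\|_F^2\le(1+\varepsilon)\min_{A\in\mathcal A}\|A-S\|_F^2$.

**Structure Index.** For a subspace $U\subset\mathbb R^n$ with orthogonal projector $P_U$, let $\ell_1(U),\dots,\ell_q(U)$ be the eigenvalues of the Gram matrix of $P_UM_1P_U,\dots,P_UM_qP_U$. They are the squared cosines of the principal angles between $\mathcal A$ and the symmetric matrices supported on $U$. Put

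$$\mu_\varepsilon(U)=\sum_i\max\{\ell_i(U)-\varepsilon,\,0\}. \tag{5}$$

The *index* $\nu(\varepsilon)$ is the least integer $k\ge1$ for which there is a subspace $V$ with $\dim V\le k$ and

$$\mu_\varepsilon(U)\le\varepsilon k\dim U\quad\text{for all subspaces }U\subset V^\perp. \tag{6}$$

Our main result is that, for every structure and every $0<\varepsilon\le1$,

$$\tfrac16\,\nu(2^{16}\varepsilon)\le N(\varepsilon)\le2\,\nu(\varepsilon/675). \tag{7}$$

With $\nu_0=\nu(1/7200)$, and an absolute implied constant, we also prove

$$N(\varepsilon)\le N^*(\varepsilon)\le2\,\nu(\varepsilon/1350)+O\big(\nu_0\log(2+q/\nu_0^2)\big). \tag{8}$$

*Remark 1.1.* The upper bounds use probing steps, which are generally not the steps of the minimization. The lower bound allows any steps. It is informative only for $\varepsilon<2^{-16}$. We have not optimized the constants.

*Remark 1.2.* The index can be far larger than the cost of exact recovery. Let $\mathcal A$ consist of the matrices $X\oplus\operatorname{diag}(\xi)$, where $X$ is symmetric of order $b$ and $\xi$ lists its coordinates in an orthonormal basis. One pair identifies any member. However, taking $U=\mathbb R^b\cap V^\perp$ in (6) gives $\nu(1/4)\ge b/4$.

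*Remark 1.3.* A space of rectangular matrices $F$, accessed by products with $F$ and $F^T$, is covered by passing to $\begin{pmatrix}0&F\\F^T&0\end{pmatrix}$. The counts change by a factor of at most two.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm of a matrix or linear map, and $\langle\cdot,\cdot\rangle$ for its inner product. The nuclear norm is the sum of the singular values.

The following standard assumptions on problem (1) are used only in Sections 4 and 5.

**A1:** $f$ is $C^2$ near a local minimizer $x_*$, and $\nabla^2f(x_*)\succeq mI$ with $m>0$.

**A2:** $\|\nabla^2f(x)-\nabla^2f(x_*)\|$ and $\|C(x)-C(x_*)\|$ are $O(\|x-x_*\|)$.

**A3:** With $S_*=S(x_*)$, the pairs obtained from points $x,x_+$ near $x_*$ satisfy

$$\|y^\#-S_*s\|=O\big(\max\{\|x-x_*\|,\|x_+-x_*\|\}\big)\,\|s\|. \tag{9}$$

Section 2 constructs the update and proves the upper bounds. Section 3 proves the lower bounds. Section 4 uses the update to start the structured BFGS method, and Section 5 treats least squares.

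## 2. Error Reduction for the Structured Update.

We combine exact information on one subspace with random sampling on its complement. The sampling is that of Hutchinson [Ref. 11], and a combination of this kind is used for trace estimation in Ref. 12. The main task is to choose the scale.

Fix a subspace $V$, let $P=I-P_V$, and let $L_1,\dots,L_q$ be matrices, not necessarily symmetric, with $L_i=PL_iP$. For the current $A\in\mathcal A$ put $E=S-A$. Each exact pair supplies the residual $y^\#-As=Es$.

First take steps along an orthonormal basis of $V$. They determine

$$E-PEP=EP_V+P_VE-P_VEP_V,$$

which is the multiple-secant PSB correction. Then take $k$ independent steps $s_j$, each the sum of a fixed orthonormal basis of $V^\perp$ with independent uniform signs. Set $A_+=A+\mathcal U(E)$, where

$$\mathcal U(E)=\Pi(E-PEP)+\frac1k\sum_{i=1}^q\sum_{j=1}^k\big[(Es_j)^TL_is_j\big]M_i. \tag{10}$$

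We call $(L_i)$ the *scale* of this update. We do not impose the secant equation, which may have no solution in $\mathcal A$.

**PROPOSITION 2.1.** *Let $D_i=PM_iP-\frac12(L_i+L_i^T)$. Suppose that*

$$\sum_i\langle D_i,E\rangle^2\le\alpha^2\|E\|_F^2\ \text{ for all symmetric }E,\qquad\Big\|\sum_iL_iL_i^T\Big\|\le\beta^2. \tag{11}$$

*Then, for every symmetric $E$,*

$$\mathbb E\|\mathcal U(E)-\Pi E\|_F^2\le(\alpha^2+2\beta^2/k)\|E\|_F^2. \tag{12}$$

*Proof.* Since $\mathbb E\,s_js_j^T=P$, the $i$th coefficient of $\mathcal U(E)-\Pi E$ has mean $-\langle D_i,E\rangle$. A quadratic form $\xi^TG\xi$ in independent signs has variance at most $2\|G\|_F^2$. The variances of the coefficients therefore sum to at most

$$\frac2k\sum_i\|EL_i\|_F^2=\frac2k\operatorname{tr}\Big(E^2\sum_iL_iL_i^T\Big)\le\frac{2\beta^2}k\|E\|_F^2.\quad\bullet$$

The *elementary update* takes $V$ to be spanned by $\min\{k,n\}$ leading eigenvectors of $\sum M_i^2$, and $L_i=PM_iP$. As $\operatorname{tr}\sum M_i^2=q$, (11) holds with $\alpha=0$ and $\beta^2=q/k$. Thus $2k$ pairs give the factor $2q/k^2$ in (12).

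Nonsymmetric scales can be much better. If $M_i=\frac12(L_i+L_i^T)$, then

$$\mu_\varepsilon(U)\le\sum_i\|P_UM_iP_U\|_F^2\le\operatorname{tr}\Big(P_U\sum_iL_iL_i^T\Big). \tag{13}$$

For example, suppose that the edges of a sparsity pattern can be oriented with out-degree at most $d$. Use $\sqrt2\,e_ae_b^T$ for an edge from $a$ to $b$, and $e_ae_a^T$ on the diagonal. Then (13) gives $\nu(\varepsilon)\le\lceil(2d+1)/\varepsilon\rceil$, even if some rows are full.

The next lemma constructs a scale from the index. Its limiting case $\alpha=0$ corresponds to Hakimi's orientation theorem for graphs [Ref. 13] and, for matrices, to a theorem of Pisier [Ref. 14]. We need $\alpha>0$ in order to match the lower bound.

For a tuple $Y=(Y_1,\dots,Y_q)$ of symmetric matrices, let $\varphi(Y)$ be the nuclear norm of the map $c\mapsto\sum c_iY_i$. Let

$$\psi(Y)=\operatorname{tr}\Big[\Big(\sum_iY_i^2\Big)^{1/2}\Big],$$

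the nuclear norm of the block row $[Y_1\ \cdots\ Y_q]$. By a *rotation* we mean applying the same $q\times q$ orthogonal matrix to the tuples $(M_i)$ and $(Y_i)$. This preserves $\varphi$, $\psi$, and all sums over $i$ that are bilinear in these tuples. After a suitable rotation the $Y_i$ are mutually orthogonal, and then $\varphi(Y)=\sum\|Y_i\|_F$.

**LEMMA 2.2.** *Let $\alpha,\beta>0$, and suppose that $\mu_{\alpha^2}(U)\le\beta^2\dim U$ for all $U\subset V^\perp$. Then some scale satisfies (11) with $5\alpha$ and $10\beta$ in place of $\alpha$ and $\beta$.*

*Proof.* Work with matrices supported on $V^\perp$. The tuples $D_i+\frac12(L_i+L_i^T)$, with $D_i$ symmetric and the required bounds satisfied, form a compact convex set. By duality of the operator and nuclear norms, its support function is $5\alpha\varphi+10\beta\psi$. Hence it contains $(PM_iP)$ provided that

$$\sum_i\langle M_i,Y_i\rangle\le5\alpha\,\varphi(Y)+10\beta\,\psi(Y) \tag{14}$$

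for every symmetric tuple $Y$ supported on $V^\perp$.

Rotate so that $\varphi(Y)=\sum\sigma_i$, where $\sigma_i=\|Y_i\|_F$, and ignore the zero matrices. Use coordinates in which $(\sum Y_i^2)^{1/2}=\operatorname{diag}(w_a)$. For $l\in\mathbb Z$, let $U_l\subset V^\perp$ be spanned by the coordinates with $w_a>2^l$. Put $u_l=\dim U_l$ and $\Pi_lX=P_{U_l}XP_{U_l}$. Then

$$\sum_l2^lu_l\le2\psi(Y).$$

The map $X\mapsto(\langle M_i,X\rangle)_i$, on symmetric matrices supported on $U_l$, has singular values $\ell_i(U_l)^{1/2}$. Truncate them at $\alpha$. This splits the map into one part of operator norm at most $\alpha$ and one of squared Frobenius norm at most $\mu_{\alpha^2}(U_l)$. Thus, for any symmetric $X_i$ supported on $U_l$,

$$\sum_i\langle M_i,X_i\rangle\le\alpha\sum_i\|X_i\|_F+\beta\Big(u_l\sum_i\|X_i\|_F^2\Big)^{1/2}. \tag{15}$$

Define $l(i)$ by $2^{l(i)-1}<\beta\sigma_i/\alpha\le2^{l(i)}$. Write $Y_i=\sum_lX_{il}$, where

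$$X_{il}=\begin{cases}(\Pi_l-\Pi_{l+1})Y_i,&l<l(i),\\ \Pi_lY_i,&l=l(i),\\0,&l>l(i).\end{cases}$$

Every entry retained by $\Pi_l-\Pi_{l+1}$ lies in a row or column $a$ with $2^l<w_a\le2^{l+1}$. Also $\sum_{i,b}(Y_i)_{ab}^2=w_a^2$. Therefore

$$a_l:=\sum_i\|X_{il}\|_F^2\le8\cdot4^lu_l+\sum_{i:\,l(i)=l}\sigma_i^2,$$

and

$$\sum_l2^{-l}a_l\le16\psi(Y)+(\alpha/\beta)\varphi(Y). \tag{16}$$

Apply (15) at each level. For $l\le l(i)$ use

$$\alpha\|X_{il}\|_F\le\frac{\alpha^2}\beta2^l+\frac\beta42^{-l}\|X_{il}\|_F^2,$$

and for each $l$ use $(u_la_l)^{1/2}\le2^lu_l+2^{-l}a_l/4$. Since $\sum_{l\le l(i)}2^l<4\beta\sigma_i/\alpha$, we obtain

$$\sum_i\langle M_i,Y_i\rangle\le4\alpha\varphi(Y)+2\beta\psi(Y)+\frac\beta2\sum_l2^{-l}a_l.$$

Now (16) gives (14). $\bullet$

**THEOREM 2.3.** *For every structure and every $\varepsilon>0$, there is an update (10) with at most $2\nu(\varepsilon)$ pairs such that*

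$$\mathbb E\|A_+-\Pi S\|_F^2\le225\,\varepsilon\,\big(\|A-\Pi S\|_F^2+\|S-\Pi S\|_F^2\big) \tag{17}$$

*for all $A\in\mathcal A$ and all symmetric $S$. Consequently $N(\varepsilon)\le2\nu(\varepsilon/675)$.*

*Proof.* Take $k=\nu(\varepsilon)$ and $V$ as in (6). Apply Lemma 2.2 with $\alpha^2=\varepsilon$ and $\beta^2=\varepsilon k$, and then Proposition 2.1. The last assertion follows from Markov's inequality with $A=0$. $\bullet$

Both $V$ and the scale depend only on $\mathcal A$ and $\varepsilon$. Given $V$, finding the scale is a semidefinite feasibility problem. We do not claim an efficient way to find the best $V$.

Repeating the update reduces the dependence on the initial error geometrically. To meet (4) we must remove that dependence altogether.

By a *$(k,\eta)$-update* for a space $\mathcal B$ we mean a random linear map $\mathcal U$ into $\mathcal B$, computed from at most $k$ pairs whose steps do not depend on $E$, such that

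$$\mathbb E\|\mathcal U(E)-\Pi_{\mathcal B}E\|_F^2\le\eta\|E\|_F^2$$

for all symmetric $E$. Composing it with the orthogonal projector onto a subspace of $\mathcal B$ gives a $(k,\eta)$-update for that subspace.

**LEMMA 2.4.** *Suppose that $\mathcal B$ has a $(k,\eta)$-update with $\eta\le1/32$. Then there are a random linear map $\mathcal V$ into $\mathcal B$, using at most $k$ pairs, and a random subspace $\mathcal B'\subset\mathcal B$, both independent of $E$, such that $\dim\mathcal B'\le\frac14\dim\mathcal B$ and*

$$\mathbb E\operatorname{dist}_F^2\big(E-\mathcal V(E),\mathcal B'\big)\le(1+8\eta)\operatorname{dist}_F^2(E,\mathcal B).$$

*Proof.* Let $d=\dim\mathcal B$, and write $\mathcal U|_{\mathcal B}=I+\mathcal E$. Then $\mathbb E\|\mathcal E\|_F^2\le\eta d$. Redraw the steps until $\|\mathcal E\|_F^2\le2\eta d$. This test uses no pairs and succeeds with probability at least $1/2$. Conditioning on it replaces $\eta$ by at most $2\eta$.

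The singular value decomposition gives $\mathcal E=\mathcal E'+\mathcal E''$, with $\|\mathcal E'\|\le1/2$ and $\operatorname{rank}\mathcal E''\le8\eta d\le d/4$. Set

$$\mathcal V=(I+\mathcal E')^{-1}\mathcal U,\qquad\mathcal B'=(I+\mathcal E')^{-1}\operatorname{range}\mathcal E''.$$

Write $E=E_1+E_2$, with $E_1\in\mathcal B$ and $E_2\perp\mathcal B$. Then $E_1-\mathcal V(E_1)\in\mathcal B'$. The squared distance in question is therefore at most $\|E_2\|_F^2+\|\mathcal V(E_2)\|_F^2$. The last term has expectation at most $4\cdot2\eta\|E_2\|_F^2$. $\bullet$

**THEOREM 2.5.** *For every structure and $0<\varepsilon\le1$, inequality (8) holds, and $N^*(\varepsilon)=O(\sqrt{q/\varepsilon})$. Both upper bounds are attained by methods that choose all steps in advance and are linear in the data.*

*Proof.* Since (4) implies (3), $N\le N^*$. Let $\delta=\|S-\Pi S\|_F$. Starting with $E=S$ and $\mathcal B=\mathcal A$, repeatedly replace $(E,\mathcal B)$ by $(E-\mathcal V(E),\mathcal B')$, using fresh random steps. At stage $j\ge0$ the dimension is at most $d_j=4^{-j}q$. Stop when $d_j<1$.

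While $d_j>\nu_0^2$, use the $(2\nu_0,1/32)$-update from Theorem 2.3. The number $t$ of these stages is at most $1+\log(2+q/\nu_0^2)$.

At each later stage use the elementary update for $\mathcal B$, with $k_j=\lceil8d_j^{1/4}\nu_0^{1/2}\rceil$. Its factor satisfies

$$\eta_j\le\frac{\sqrt{d_j}}{32\nu_0}\le\frac1{32}.$$

Summing geometric series gives $\sum\eta_j\le1/16$ and $\sum k_j\le31\nu_0$.

At the end $\mathcal B=\{0\}$. The sum $A\in\mathcal A$ of the corrections thus satisfies

$$\mathbb E\|S-A\|_F^2\le e^{1/2}(5/4)^t\delta^2.$$

Apply $t+1$ further $(2\nu_0,1/32)$-updates for $\mathcal A$. By (17), they bring $\mathbb E\|A-\Pi S\|_F^2$ down to at most $\delta^2$. Finish with a $(2\nu(\varepsilon/1350),\varepsilon/6)$-update. The expected squared error is then at most $\varepsilon\delta^2/3$, so (4) holds with probability at least $2/3$. The number of pairs is at most

$$2\nu(\varepsilon/1350)+(4t+64)\nu_0.$$

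For the second bound, use elementary updates throughout. Replace $\nu_0$ by $\lceil8\sqrt q\rceil$, so that $t=0$, and take $k=\lceil\sqrt{12q/\varepsilon}\rceil$ in the last update. $\bullet$

The second method needs only matrix arithmetic and eigenvalue and singular value decompositions of order at most $\max\{n,q\}$.

## 3. Optimality of the Structured Update.

We now prove the lower bound in (7). We begin with the familiar observation that adaptive linear measurements leave a Gaussian vector conditionally Gaussian [Ref. 15].

Let $S=\mathcal Tg$, where $g$ is standard Gaussian in a Euclidean space and $\mathcal T$ is a linear map into the symmetric matrices. For a subspace $Q\subset\mathbb R^n$, let $\mathcal K_Q$ consist of the $z$ for which $\mathcal Tz$ vanishes on $Q$. Define

$$\rho(Q)=\sum_i\|P_{\mathcal K_Q}\mathcal T^*M_i\|^2. \tag{18}$$

**LEMMA 3.1.** *Suppose that, for some $r>0$, a method with $k$ pairs meets (3) with probability at least $2/3$ whenever $\|S\|_F\le r$. Then for every $\mathcal T$ there is a $Q$ with $\dim Q\le k$ and*

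$$\rho(Q)\le64\,\varepsilon\,\mathbb E\|\mathcal Tg\|_F^2.$$

*Proof.* By homogeneity assume $\mathbb E\|S\|_F^2=r^2/4$. Then $\|S\|_F\le r$ with probability at least $3/4$. Hence $\|A_+-\Pi S\|_F^2\le\varepsilon r^2$ with probability at least $1/2$.

Condition on the seed and the observations, and let $Q$ be the span of the steps. Each observation reveals an orthogonal component of $g$, in a subspace fixed by the earlier observations. By induction, $g$ is conditionally a fixed vector plus a standard Gaussian in $\mathcal K_Q$. Thus $\xi=A_+-\Pi S$ is conditionally Gaussian, and the eigenvalues $\lambda_j$ of its covariance sum to $\rho(Q)$. Whatever its mean, for $\tau>0$,

$$\Pr(\|\xi\|_F^2\le\tau)\le e^{1/2}\,\mathbb E\,e^{-\|\xi\|_F^2/(2\tau)}\le e^{1/2}\prod_j(1+\lambda_j/\tau)^{-1/2}\le\Big(\frac{e\tau}{\rho(Q)}\Big)^{1/2}.$$

If $\rho(Q)>16\varepsilon r^2$ for every $Q$ of dimension at most $k$, then $\tau=\varepsilon r^2$ makes this probability less than $\sqrt e/4<1/2$. That is a contradiction. $\bullet$

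We use two elementary estimates. If $J$ is an orthogonal projector, $J^\perp=I-J$, and $Z$ is symmetric, then

$$\|Z-J^\perp ZJ^\perp\|_F^2=\|Z\|_F^2-\|J^\perp ZJ^\perp\|_F^2\le2\operatorname{tr}(JZ^2). \tag{19}$$

If $G$ is standard Gaussian in the space of symmetric matrices, then diagonalizing $F^TF$ gives

$$\mathbb E\|FGF^T\|_F^2\le(\operatorname{tr}F^TF)^2. \tag{20}$$

The idea of the next proof is as follows. A large index provides a tuple $Y$ that is correlated with $\mathcal A$ and can be hidden by Gaussian noise. The noise also contributes to $\Pi S$. We remove most of that contribution by revealing $S$ on a small subspace $V$. But $V$ depends on the noise, the noise depends on $Y$, and $Y$ must remain useful after $V$ is revealed.

We resolve this circularity by Kakutani's theorem [Ref. 16]: a map with closed graph from a nonempty compact convex subset of a Euclidean space to its nonempty convex subsets has a fixed point. The matrix equation for $X$ in (23) is of the kind studied by Helton, Rashidi Far and Speicher [Ref. 17], although we use none of their results.

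**THEOREM 3.2.** *Under the hypothesis of Lemma 3.1, with $k\ge1$, we have $\nu(2^{16}\varepsilon)\le6k$. In particular, (7) holds.*

*Proof.* Put

$$\theta=64\varepsilon,\qquad\varepsilon'=1024\,\theta=2^{16}\varepsilon,\qquad a=(\varepsilon')^{-1/2},\qquad b=(6k\varepsilon')^{-1/2}.$$

Let $\mathcal Y$ be the compact convex set of symmetric tuples with $\varphi(Y)\le a$ and $\psi(Y)\le b$. Suppose that $\nu(\varepsilon')>6k$.

*Step 1.* We claim that for every $V$ with $\dim V\le6k$ there is a $Y\in\mathcal Y$ whose members vanish on $V$ and satisfy $\sum\langle M_i,Y_i\rangle=1$.

There is a subspace $U\subset V^\perp$, of dimension $u$, with $\mu_{\varepsilon'}(U)>6k\varepsilon'u$. Rotate so that the matrices $P_UM_iP_U$ are orthogonal. Suppose that $p$ of the numbers $\ell_i(U)$ exceed $\varepsilon'$, and let their sum be $\Lambda$. Then $\Lambda>\varepsilon'p+6k\varepsilon'u$.

Set $Y_i=P_UM_iP_U/\Lambda$ for these indices, and $Y_i=0$ otherwise. Then $\sum\langle M_i,Y_i\rangle=1$ and $\sum\|Y_i\|_F^2=1/\Lambda$. By the Cauchy–Schwarz inequality,

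$$\varphi(Y)\le\sqrt{p/\Lambda}\le a,\qquad\psi(Y)\le\sqrt{u/\Lambda}\le b.$$

Rotating back proves the claim.

*Step 2.* For $Y\in\mathcal Y$ define

$$W_1=\Big(\sum_iY_i^2\Big)^{1/2}+\frac bnI,\qquad W=W_1+\sum_iY_iW_1^{-1}Y_i,$$

$$\tilde M_i=W^{1/2}M_iW^{1/2},\qquad\tilde Y_i=W^{-1/2}Y_iW^{-1/2}.$$

We have $\operatorname{tr}W_1\le2b$ and $\operatorname{tr}(W_1^{-1}\sum Y_i^2)\le\psi(Y)\le b$. Also $\sum Y_iW^{-1}Y_i\preceq\sum Y_iW_1^{-1}Y_i\preceq W$. Therefore

$$\operatorname{tr}W\le3b,\qquad\sum_i\tilde Y_i^2\preceq I. \tag{21}$$

Let

$$\mathcal X=\{X:\ 0\preceq X\preceq I,\ \operatorname{tr}(I-X)\le3k\}.$$

For $(Y,X)\in\mathcal Y\times\mathcal X$, obtain $H$ by applying $x\mapsto\min\{1,2x\}$ to the eigenvalues of $X$. Then $H^2\preceq2X$ and $\operatorname{rank}(I-H)\le6k$. Put

$$V=W^{-1/2}\operatorname{range}(I-H),\qquad\hat M_i=W^{-1/2}H\tilde M_iHW^{-1/2}.$$

If a symmetric $Z$ vanishes on $V$, then $\tilde Z=W^{-1/2}ZW^{-1/2}$ satisfies $H\tilde ZH=\tilde Z$. Hence

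$$\langle\hat M_i,Z\rangle=\langle M_i,Z\rangle\quad\text{whenever }Z\text{ vanishes on }V. \tag{22}$$

Let $\Psi=\sum\tilde M_iX\tilde M_i$ and $t_0=k/(9\theta b^2)$. Let $t$ be the largest number in $(0,t_0]$ for which $X'=(I+t\Psi)^{-1}$ belongs to $\mathcal X$. The quantity $\operatorname{tr}(I-X')$ is continuous in $(t,\Psi)$, is zero at $t=0$, and is strictly increasing in $t$ unless $\Psi=0$. Thus $t$ and $X'$ depend continuously on $(Y,X)$.

Map $(Y,X)$ to the set

$$\Big\{Y'\in\mathcal Y:\ \sum_i\langle\hat M_i,Y_i'\rangle\ge1\Big\}\times\{X'\}.$$

This set is convex, and it is nonempty by Step 1 and (22). The graph is closed because $\hat M_i$ and $X'$ are continuous. Kakutani's theorem gives a pair $(Y,X)$, fixed from now on, with

$$\sum_i\langle\hat M_i,Y_i\rangle\ge1,\qquad X=\Big(I+t\sum_i\tilde M_iX\tilde M_i\Big)^{-1}. \tag{23}$$

*Step 3.* Let $F=W^{1/2}X^{1/2}$ and $M_i'=F^TM_iF$. By (23),

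$$\sum_i(M_i')^2=X^{1/2}\Psi X^{1/2}=(I-X)/t\preceq I/t.$$

Apply Lemma 3.1 to $S=FGF^T$, and let $J$ project onto $F^TQ$ for the resulting $Q$. By (18)–(21),

$$\frac{\operatorname{tr}(I-X)-2k}t\le\sum_i\|J^\perp M_i'J^\perp\|_F^2=\rho(Q)\le9\theta b^2=\frac k{t_0}.$$

If $t<t_0$, then $\operatorname{tr}(I-X)=3k$ by the choice of $t$, which contradicts this inequality. So $t=t_0$. Since $H^2\preceq2X$,

$$\sum_i\|H\tilde M_iH\|_F^2\le4\sum_i\|M_i'\|_F^2\le\frac{12k}{t_0}=108\,\theta b^2. \tag{24}$$

*Step 4.* Rotate so that the $Y_i$ are orthogonal, with norms $\sigma_i$ satisfying $\sum\sigma_i\le a$. Define

$$\mathcal T(g,G)=\sum_{\sigma_i>0}\frac{g_iY_i}{\sqrt{a\sigma_i}}+\frac{W^{1/2}GW^{1/2}}{3b}.$$

For independent standard Gaussians $g$ and $G$, each of the two terms has expected squared norm at most one. Lemma 3.1 gives a new subspace $Q$, with $\dim Q\le k$ and $\rho(Q)\le2\theta$.

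Let $J$ now project onto $W^{1/2}(Q+V)$, so that $\operatorname{rank}J\le7k$. Put

$$\Gamma_i=\tilde Y_i-J^\perp\tilde Y_iJ^\perp.$$

By (19) and (21), $\sum\|\Gamma_i\|_F^2\le14k$. The matrices

$$Z_i=Y_i-W^{1/2}\Gamma_iW^{1/2}=W^{1/2}J^\perp\tilde Y_iJ^\perp W^{1/2}$$

vanish on $Q+V$. From (22)–(24),

$$\sum_i\langle M_i,Z_i\rangle=\sum_i\langle\hat M_i,Y_i\rangle-\sum_i\langle H\tilde M_iH,\Gamma_i\rangle\ge1-\sqrt{252\,\theta/\varepsilon'}>\frac12.$$

On the other hand, $Z_i=\mathcal Tz_i$, where $z_i=(\sqrt{a\sigma_i}\,e_i,\,-3b\,\Gamma_i)$. These vectors belong to $\mathcal K_Q$, and

$$\sum_i\|z_i\|^2\le a^2+126kb^2=22/\varepsilon'.$$

By (18) and the Cauchy–Schwarz inequality,

$$\sum_i\langle M_i,Z_i\rangle\le\Big(\rho(Q)\sum_i\|z_i\|^2\Big)^{1/2}\le\sqrt{44\,\theta/\varepsilon'}<\frac12.$$

This contradiction proves the theorem. $\bullet$

For structures that treat all directions alike, the count has a closed form.

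**COROLLARY 3.3.** *Let $0<\varepsilon\le2^{-18}$. The following hold up to absolute constant factors.*

*(a) If $\sum M_i^2$ is a multiple of $I$, then $N(\varepsilon)$ equals $\min\{n,\,1+q/(n\varepsilon)\}$.*

*(b) The largest value of $N^*(\varepsilon)$, over all $n$ and all structures of dimension at most $q$, equals $\sqrt{q/\varepsilon}$.*

*Proof.* In (a), $\sum M_i^2=(q/n)I$. The upper bound follows from (7), (13) and $\nu\le n$. For the lower bound let $\varepsilon'=2^{16}\varepsilon\le1/4$ and $k=\nu(\varepsilon')$, and take $V$ as in (6). If $k\le n/8$, then (19) gives

$$\varepsilon'kn\ge\mu_{\varepsilon'}(V^\perp)\ge q-2kq/n-q/4\ge q/2.$$

So $k\ge\min\{n/8,\,q/(2n\varepsilon')\}$, and (7) applies.

The upper bound in (b) is in Theorem 2.5. For the lower bound apply (a) to a block diagonal structure. If $q\varepsilon>1$, take $\lfloor1/\varepsilon\rfloor$ full symmetric blocks of order $\lfloor\sqrt{q\varepsilon}\rfloor$. Otherwise take $q$ blocks of order $\lceil(q\varepsilon)^{-1/2}\rceil$, each an arbitrary multiple of the identity. $\bullet$

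The logarithm in (8) is sometimes necessary.

**PROPOSITION 3.4.** *There are structures of arbitrarily large dimension $q$ such that $\nu(\varepsilon)\le\lceil2/\varepsilon\rceil$ and $N^*(\varepsilon)>\frac14\log_2q$ for every $\varepsilon>0$.*

*Proof.* Let $t$ be large and even. For $\omega\in\bigwedge^t\mathbb R^{2t+1}$, let $T_\omega x=\omega\wedge x$. Let $\mathcal A$ consist of the matrices

$$\begin{pmatrix}0&T_\omega^T\\T_\omega&0\end{pmatrix}.$$

Then $q=\binom{2t+1}t\le4^t$. The coordinate forms $\omega$ give an orthogonal basis, with squared norms $2(t+1)$, and for them $\sum T_\omega T_\omega^T=(t+1)I$. Take $L_i$ to be twice the lower left block of $M_i$, with zeros elsewhere. Then (13) gives the bound on $\nu$.

Consider any $j=t/2$ steps. Their first components lie in the span of $j$ independent vectors. The forms divisible by the wedge product of these vectors make up a space of dimension

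$$\binom{2t+1-j}{t-j}\ge2^{t/2},$$

and their maps $T_\omega$ annihilate the first components. Annihilating the second components imposes at most $j(2t+1)$ further conditions. For large $t$, some nonzero member of $\mathcal A$ therefore vanishes on all the steps.

If $S$ is standard Gaussian in $\mathcal A$, the conditioning argument in Lemma 3.1 shows that a method with $j$ pairs recovers it with probability zero. But (4) requires exact recovery on $\mathcal A$. Hence $N^*(\varepsilon)>t/2$. $\bullet$

## 4. Local Convergence Theory.

We use the structured BFGS method of Ref. 3 in the following form. After the step from $x$ to $x_+$, the matrix $B_+=C(x_+)+A_+$ is the BFGS update of $C(x_+)+A$ with the pair $(s,\,y^\#+C(x_+)s)$. The later matrices $A_j$ need not lie in $\mathcal A$.

Theorem 3.2 of Ref. 3 assumes that $A_0$ is close to $S_*$. We compute $A_0$ by either method of Theorem 2.5. Each pair is obtained at $x_0$ from a step shortened to length at most $\|\nabla f(x_0)\|$, and is then rescaled. Formula (10) applies to inexact residuals, with $\Pi$ understood as the projector from all square matrices.

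The size of $S_*$ is now unrestricted, and the hypothesis concerns only the error of the structure. The passage from a Frobenius bound to a rate follows the argument of Jin and Mokhtari [Ref. 18] for unstructured methods.

**THEOREM 4.1.** *Assume A1–A3. Let $0<\varepsilon\le1$ and $\delta=\|S_*-\Pi S_*\|_F$, and suppose that*

$$\|S_*-\Pi S_*\|+\sqrt\varepsilon\,\delta\le m/4. \tag{25}$$

*Put $e_j=\|\nabla^2f(x_*)^{1/2}(x_j-x_*)\|$. There are $r,K>0$, depending on the problem, $\mathcal A$ and $\varepsilon$, with the following property. If $e_0<r$, then with probability at least $2/3$ the structured BFGS method started from the computed $A_0$ either terminates at $x_*$ or converges q-superlinearly, and*

$$e_j\le\Big(\frac{23\,\delta^2/m^2+Ke_0}j\Big)^{j/2}e_0,\qquad j\ge1. \tag{26}$$

*Proof.* The initialization applies one of finitely many linear maps to its data. By (9), $A_0=\hat A+O(e_0)$, where $\hat A$ is its output for exact products with $S_*$. With probability at least $2/3$, $\|\hat A-\Pi S_*\|_F\le\sqrt\varepsilon\,\delta$. On this event,

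$$\|\hat A-S_*\|\le m/4,\qquad\|\hat A-S_*\|_F\le\sqrt2\,\delta.$$

The BFGS iteration is invariant under linear changes of variables. Change variables so that $\nabla^2f(x_*)=I$, keeping the numbers $m$ and $\delta$, and put $F_j=B_j^{-1}-I$. Then

$$\|F_0\|\le\tfrac13+O(e_0),\qquad\|F_0\|_F^2\le\tfrac{32}9\,\delta^2/m^2+O(e_0).$$

Suppose that $\|F_j\|\le2/5$ and $e_j$ is small. By A2,

$$x_{j+1}-x_*=-F_j(x_j-x_*)+O(e_j^2)=B_jF_js_j+O(e_j^2).$$

The first equality gives $e_{j+1}\le e_j/2$. Since $\|B_j\|\le5/3$, the second gives

$$e_{j+1}/e_j\le\tfrac52\|F_ju_j\|+O(e_j),\qquad u_j=s_j/\|s_j\|. \tag{27}$$

The update is applied to $B_j+O(e_j)$ with the pair $(s_j,\,s_j+O(e_j)\|s_j\|)$. The inverse form of the BFGS formula therefore yields

$$F_{j+1}=(I-u_ju_j^T)F_j(I-u_ju_j^T)+O(e_j).$$

In particular $\|F_{j+1}\|\le\|F_j\|+O(e_j)$. For small $e_0$, induction gives $\|F_j\|\le2/5$ and $e_j\le2^{-j}e_0$ for all $j$. Moreover,

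$$\|F_ju_j\|^2\le\|F_j\|_F^2-\|F_{j+1}\|_F^2+O(e_j).$$

Summing and using (27), we find

$$\sum_j(e_{j+1}/e_j)^2\le23\,\delta^2/m^2+O(e_0).$$

This proves q-superlinear convergence, and the arithmetic–geometric mean inequality gives (26). $\bullet$

## 5. Application to Nonlinear Least Squares.

For $f(x)=\frac12\|R(x)\|^2$, with residuals $r_i$ and Jacobian $J$, the decomposition (2) is

$$C(x)=J(x)^TJ(x),\qquad S(x)=\sum_ir_i(x)\nabla^2r_i(x).$$

The NL2SOL code of Dennis, Gay and Welsch [Ref. 19] uses

$$y^\#=[J(x_+)-J(x)]^TR(x_+). \tag{28}$$

A Jacobian contains more information than a gradient, so one might hope that it permits fewer evaluations. In the worst case it does not, even when $S_*$ is very small relative to the Gauss–Newton matrix.

**THEOREM 5.1.** *Let $\mathcal A$ be any structure and $0<\varepsilon\le1$.*

*(a) Suppose that $R$ is $C^2$, that A1 holds, and that $\nabla^2f$ is Lipschitz continuous at $x_*$. Then the initialization of Section 4 uses one further evaluation of $(R,J)$ per pair, and with probability at least $2/3$ it gives*

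$$\|A_0-S_*\|_F\le\sqrt{1+\varepsilon}\,\min_{A\in\mathcal A}\|A-S_*\|_F+O(\|x_0-x_*\|).$$

*If (25) holds, so does the conclusion of Theorem 4.1.*

*(b) Let $0<r<1$. Suppose that a randomized method makes $k\ge1$ evaluations of $(R,J)$ and returns an $A\in\mathcal A$ with $\|A-\Pi S_*\|_F^2\le\varepsilon\|S_*\|_F^2$, with probability at least $2/3$. Suppose that it does so for every problem with quadratic residuals, local minimizer $x_*=0$, $C(x_*)=I$ and $\|S_*\|_F\le r$. Then $k\ge\nu(2^{16}\varepsilon)/6$.*

*Proof.* For (a), A2 holds because $J$ is $C^1$. Write (28) as

$$y^\#=\nabla f(x_+)-\nabla f(x)-J(x)^T[R(x_+)-R(x)].$$

Expanding both differences about $x_*$ gives (9), as in Lemma 4.1 of Ref. 3. Now apply Theorem 2.5, together with Theorem 4.1 and the first paragraph of its proof.

For (b), take any symmetric $S$ with $\|S\|_F\le r$, and let

$$R(x)=\begin{pmatrix}x\\1+\frac12x^TSx\end{pmatrix}.$$

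Then $0$ is a strict local minimizer, $C(0)=I$, and $S_*=S$. Both $R(x)$ and $J(x)$ are determined by $x$ and $Sx$. The method thus satisfies the hypothesis of Theorem 3.2. $\bullet$

## 6. Conclusions and Summary.

For every linear structure, the index $\nu$ determines the number of freely chosen secant pairs needed to reduce the Frobenius error, up to absolute constants in the count and in the accuracy. A linear update with a suitable scale attains this number. Within those constants, neither adaptive steps nor nonlinear update formulas improve on it.

Coming within a factor $1+\varepsilon$ of the best structured approximation costs at most the additional logarithmic term in (8). For $\varepsilon\le1$ it never requires more than $O(\sqrt{q/\varepsilon})$ pairs. When the structure satisfies (25), the resulting matrix starts the structured BFGS method with a local rate governed by the distance from $S_*$ to $\mathcal A$.

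Our lower bounds concern the approximation of the unknown Hessian term, and do not bound the total cost of minimization. It remains to determine exactly which structures require the logarithm in (8), and to develop the corresponding theory in the operator norm.
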